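# The limit of local cuts from disjunctive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** Chvátal, Cook and Espinoza generate cutting planes by projecting the leaves of a partial branch-and-bound tree onto the objective function and the branching variables. We determine what this process achieves on a bounded mixed-integer program when all cuts from trees with at most $k$ branching variables are added round after round. The bound converges to the least objective level that a finite probing procedure fails to refute. For mixed 0–1 programs and fixed $k$, deciding whether the limit is at most a given number is NP-complete. With $q\ge2$ binary variables, the worst-case distance to the limit after $r$ rounds is of order $r^{-1/\beta}$, where $\beta=q-1$ for $k=1$ and $\beta=\Theta(q^k)$ for every fixed $k$. For $k=q/5$ we give mixed 0–1 programs of polynomial size on which five rounds of unprojected cuts reach the optimal value. The projected cuts converge to the same value, but need at least $2^{2^{q/5}}-1$ rounds to close half of the gap.

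**Mathematics Subject Classification** 90C11 · 90C57 · 90C60

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a non-empty rational polytope, let $c\in\mathbb Q^n$, and let $I$ be a set of $q$ indices. We study the mixed-integer programming (MIP) problem

$$z_{IP}=\min\{c^Tx:\ x\in P;\ x_j\in\mathbb Z,\ \forall j\in I\}. \tag{1}$$

The system describing $P$ includes integer bounds $l_j\le x_j\le u_j$, with $l_j<u_j$, for $j\in I$. The problem is *mixed 0–1* if these bounds are 0 and 1. A minimum over the empty set is $+\infty$.

The *local cuts* of Applegate et al. [1] are found by mapping a problem to a small space and separating there. Chvátal, Cook and Espinoza [7] carried this idea over to general MIP problems. Their largest experiments use *disjunctive mappings*. One builds a partial branch-and-bound tree, with branching variables $x_J$, and maps its leaves by

$$\pi_J(x)=(c^Tx,\,x_J). \tag{2}$$

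Inequalities valid for the images are added to the root linear programming (LP) relaxation, a new tree is built, and the process is repeated. On MIPLIB 3.0, the mapped cuts were between 400 and 5,500 times faster than cuts with full support, and they closed only a few percentage points less of the gap.

For a single tree the mapping loses nothing in the bound, since the least leaf value is itself a cut in the mapped space. Any loss arises from repetition. This raises a question that seems not to have been considered: *if the process is continued indefinitely, where does the bound go, and how fast?*

The cuts available from one tree have been studied by several authors. With one binary branching variable they include the strong-branching inequalities of Kılınç et al. [10], which Roland et al. [15] extend to trees of any depth. Full-support cuts from trees are treated by Perregaard and Balas [14] and by Balas and Kazachkov [3]. The price of sparsity is examined by Dey et al. [9] and Basu et al. [4], although cuts obtained from (2) can be dense in $x$, through $c$. The convergence theorems of Balas [2], Owen and Mehrotra [13], and Del Pia and Weismantel [8] all use cuts with unrestricted support. We know of no earlier description of the limit, or of the rate, for mapped cuts.

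Our answer is phrased in terms of *probing* [16], applied to a single level $P\cap\{x:c^Tx=t\}$. Refuting a trial objective value is a familiar device in scheduling [11,12], and Chlamtáč et al. [6] strengthen lift-and-project hierarchies by treating the objective as a constraint. We show that mapped cuts obtain exactly the bound given by this device, without ever guessing a value. The number of probing steps controls the exponent of convergence, much as the number of facial-reduction steps controls Sturm's error bounds for semidefinite systems [18].

We define a round of cuts in Sect. 2. In Sect. 3 we identify the limit and bound the rate of convergence, for every problem (1). In Sect. 4 we characterize the positive objectives for which one branching variable solves every 0–1 program in the limit, and we settle the complexity of the limit for mixed 0–1 problems and fixed $k$. Section 5 contains the matching lower bounds, including the doubly exponential one. Section 6 lists some further questions.

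## 2 Rounds of mapped cuts

Fix an integer $k$ with $1\le k\le q$. From now on $J$ denotes a $k$-element subset of $I$. For a compact convex set $Q\subseteq P$, let $Q[J]=\{x\in Q:x_J\in\mathbb Z^J\}$ and

$$L(Q)=\{x\in Q:\ \pi_J(x)\in\operatorname{conv}\pi_J(Q[J]),\ \forall J\}. \tag{3}$$

The operator $L$ preserves inclusion and removes no feasible point of (1). We call an application of $L$ a *round*, and we put

$$P^0=P,\qquad P^{r+1}=L(P^r),\qquad z_r=\min\{c^Tx:x\in P^r\}.$$

A non-empty $Q$ with $L(Q)=Q$ is *stable*. A stable set is contained in every $P^r$.

To relate rounds to the method of [7], consider trees whose branchings have the form $x_j\le v$ or $x_j\ge v+1$, with $j\in I$ and $v\in\{l_j,\dots,u_j-1\}$. A *pass* takes the current relaxation $Q$ and a tree with at most $k$ distinct branching variables. It adds any inequalities, in $c^Tx$ and these variables, that are valid for the LP relaxations of all leaves. We use no other cuts. We also do not prune leaves by objective value, a point to which we return in Sect. 5.3.

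If $J$ contains the branching variables, then the leaves cover $Q[J]$, so the result of a pass contains $L(Q)$. Hence **the bound after any $r$ passes is at most $z_r$**, however the trees and cuts are selected. In the other direction, very small trees suffice to reach the limit of the rounds.

**Lemma 1** *Suppose that every pass uses a tree with at most $k+1$ leaves and adds all of its cuts, and that every such tree is used infinitely often. Then the bounds converge to $\lim_r z_r$.*

*Proof* We use a standard compactness argument, of the kind found in [8,13]. For a decreasing sequence of compact sets $C_r$ and a linear map $\pi$, Carathéodory's theorem and passage to a subsequence give

$$\bigcap_r\operatorname{conv}\pi(C_r)=\operatorname{conv}\pi\Big(\bigcap_r C_r\Big). \tag{4}$$

Let $Q$ be the intersection of the relaxations produced. The trees have at most $k$ branching variables, so $Q\supseteq\bigcap_rP^r$.

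Fix $J$ and a branching on a variable of $J$. This branching is the root of a tree with $k+1$ leaves that branches once on each variable of $J$. By (4), $\pi_J(Q)$ is the convex hull of the images of the leaves of this tree over $Q$. Every extreme point $(t,w)$ of $\pi_J(Q)$ therefore satisfies the root disjunction. As the branching was arbitrary, $w$ is integer. Thus $L(Q)=Q$, and $Q=\bigcap_rP^r$. Minima over decreasing compact sets converge to the minimum over the intersection, which completes the proof. □

## 3 Convergence via probing

### 3.1 Probing a level

A *pattern* is a pair $p=(J,w)$, where $w\in\mathbb Z^J$ satisfies the variable bounds. A point $x$ *has* pattern $p$ if $x_J=w$. Let $A_0$ be the set of all patterns, and let $M=|A_0|$. For a mixed 0–1 problem, $M=2^k\binom qk$.

For $A\subseteq A_0$ write $A(J)=\{w:(J,w)\in A\}$, and call $A$ *full* if no $A(J)$ is empty. Define

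$$K(A)=\{x\in P:\ x_J\in\operatorname{conv}A(J),\ \forall J\},$$
$$Z(A,p)=\{c^Tx:\ x\in K(A),\ x\text{ has pattern }p\}.$$

Each $Z(A,p)$ is a closed interval, possibly empty, and $K(A_0)=P$. Algorithm 1 repeatedly discards the patterns that cannot occur at objective value $t$. For $k=1$ and binary variables, it is ordinary LP probing on $P\cap\{x:c^Tx=t\}$.

> **Algorithm 1** PROBE$(t)$
>
> **for** $i=1,2,\dots$ **do**
>
> &emsp; $A_i\leftarrow\{p\in A_0:\ t\in Z(A_{i-1},p)\}$.
>
> &emsp; **if** $A_i$ is not full **then return** "$t$ is *refuted* in $i$ steps".
>
> &emsp; **if** $A_i=A_{i-1}$ **then return** "$t$ *survives*".

Since $Z(A,p)$ grows with $A$, induction gives $A_0\supseteq A_1\supseteq\cdots$, and the algorithm terminates.

**Lemma 2** (Certificates of survival) *The following are equivalent:*

1. *the level $t$ survives;*
2. *there is a full set $A$ with $t\in Z(A,p)$ for all $p\in A$;*
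3. *$P\cap\{x:c^Tx=t\}$ contains a stable set.*

*Proof* If $t$ survives, then the final set $A_i$ satisfies statement 2. Given $A$ as in statement 2, the inclusion $A\subseteq A_{i-1}$ implies $A\subseteq A_i$. Every $A_i$ is then full, and $t$ survives.

Given such an $A$, every pattern of $A$ occurs in $K(A)\cap\{x:c^Tx=t\}$, so this set is stable. Conversely, if $Q$ is a stable set at level $t$, let $A$ consist of the patterns occurring in $Q$. Then $A$ is full and $Q\subseteq K(A)$, which gives statement 2. □

By statement 2, the surviving levels form a finite union of closed bounded intervals. We may therefore define

$$z^*=\min\{t:\ t\text{ survives}\}. \tag{5}$$

Stable sets are never cut off, and a single feasible point of (1) is a stable set. Hence

$$z_r\le z^*\le z_{IP}\qquad\text{for all }r. \tag{6}$$

**Lemma 3** *A refutation has at most $M$ steps. For a mixed 0–1 problem with $k=1$, it has at most $q$ steps.*

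*Proof* Every step of a refutation removes a pattern, which proves the first statement. For the second, suppose that a refutation has more than $q$ steps. There are $2q$ patterns, and the full set $A_q$ contains at least $q$ of them. Thus each of the first $q$ steps removes exactly one, and $K(A_{q-1})$ fixes all binary variables but one, say $x_j$. Since $A_q$ is full, some point of $K(A_{q-1})$ at level $t$ has $x_j$ integer. This point is feasible for (1), so $t$ survives, a contradiction. □

### 3.2 Crossing refuted levels

We now show that the bound passes every level below $z^*$. A pattern discarded by Algorithm 1 need not become infeasible in $P^r$, but it does become more expensive than the current bound. Our task is to estimate by how much.

In a rational polytope, the encoding length needed for a single defining inequality and that needed for a single vertex are polynomially related [17, Theorem 10.2]. For every full $A$ and every $J$, we can thus fix a description of $\operatorname{conv}A(J)$ by inequalities $a^Tx_J\le b$, each of length polynomial in the encoding length of (1). Let $\nu_A(x)$ be the maximum of 0 and of all the differences $a^Tx_J-b$, over all $J$. A point $x\in P$ lies in $K(A)$ exactly when $\nu_A(x)=0$.

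Choose a positive integer $\Delta_0$, of polynomial length, that bounds $|c^Tx|$ and all $\nu_A(x)$ on $P$. For a full $A$ and a pattern $p$, consider the polytope

$$E(A,p)=\{(x,\theta):\ x\in P,\ x\text{ has pattern }p,\ \nu_A(x)\le\theta\le\Delta_0\}.$$

By the same theorem, there is an integer $\Delta\ge\Delta_0$, of polynomial length, that bounds the denominators of $c^Tx$ and $\theta$ at all vertices of all these polytopes. Let $F$ be the set of rationals with denominator at most $\Delta$, and let $\gamma=1/(2\Delta^2)$. Distinct elements of $F$ differ by at least $2\gamma$.

The interval $Z(A,p)$ is the image of the face $\theta=0$ of $E(A,p)$, so its endpoints belong to $F$. By Lemma 2, $z^*\in F\cup\{+\infty\}$. Below, the distance to the empty set is $+\infty$.

**Lemma 4** *If $A$ is full and $x\in P$ has pattern $p$, then*

$$\nu_A(x)\ge\gamma\min\{1,\operatorname{dist}(c^Tx,Z(A,p))\}.$$

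*Proof* Write $(x,\nu_A(x))$ as a convex combination of vertices of $E(A,p)$, and let $\lambda$ be the total weight of those with $\theta>0$. Then $\nu_A(x)\ge\lambda/\Delta$, which suffices if $\lambda=1$. Otherwise the remaining vertices average to a point $x'$ with $c^Tx'\in Z(A,p)$, and $|c^Tx-c^Tx'|\le2\Delta\lambda\le\nu_A(x)/\gamma$. □

The next lemma selects a level whose refutation remains valid, with a margin, just above the current bound.

**Lemma 5** *Let $t<z^*$ and $\eta=\frac12\min\{\gamma,z^*-t\}$. There is a level $\tau<z^*$ such that every interval $Z(A,p)$, with $A$ full and $\tau\notin Z(A,p)$, is at distance at least $\eta$ from $[t,t+\eta]$.*

*Proof* Let $a\le t<b$ be consecutive elements of $F$. If $b-t\ge2\eta$, take $\tau=a$. An interval $Z(A,p)$ missing $a$ lies in $(-\infty,a-2\gamma]$ or in $[b,\infty)$, and the claim follows.

If $b-t<2\eta$, then $b<z^*$, and we take $\tau=b$. An interval $Z(A,p)$ missing $b$ is disjoint from $(b-2\gamma,b+2\gamma)$, whereas $[t,t+\eta]\subseteq[b-\gamma,b+\gamma]$. □

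**Lemma 6** *Suppose that every level below $z^*$ is refuted in at most $D$ steps. If $z_r<z^*$, then $z_{r+D}\ge z_r+\rho^D$, where $\rho=\min\{\gamma,z^*-z_r\}/(4\Delta^3)$.*

*Proof* Put $t=z_r$, and take $\eta$ and $\tau$ from Lemma 5, so that $\rho=\gamma\eta/\Delta$. Let $A_0,\dots,A_d$, with $d\le D$, be the sets computed by PROBE$(\tau)$. Put $\delta_i=\eta\rho^{i-1}$. We prove, for $i=1,\dots,d$, that

$$x\in P^{r+i-1}\text{ has a pattern }p\notin A_i\quad\Longrightarrow\quad c^Tx\ge t+\delta_i. \tag{7}$$

Take such an $x$. Since $\delta_i\le\eta$, we may assume that $c^Tx\in[t,t+\eta]$. The set $A_{i-1}$ is full and $\tau\notin Z(A_{i-1},p)$, so Lemmas 4 and 5 give $\nu_{A_{i-1}}(x)\ge\gamma\eta$. For $i=1$ this is impossible, because $\nu_{A_0}$ vanishes on $P$.

For $i>1$, choose an inequality $a^Tx_J\le b$ attaining $\nu_{A_{i-1}}(x)$. By (3), $\pi_J(x)$ is a convex combination of images of points in $P^{r+i-2}[J]$. Let $\lambda$ be the total weight of the points whose pattern on $J$ is not in $A_{i-1}$. Only these points can violate the inequality, and each does so by at most $\Delta$. Hence $\lambda\ge\gamma\eta/\Delta=\rho$. By induction their objective values are at least $t+\delta_{i-1}$, and the other points have value at least $t$. Therefore $c^Tx\ge t+\rho\delta_{i-1}$, proving (7).

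Finally, $A_d(J)$ is empty for some $J$. By (7), every point of $P^{r+d-1}[J]$ has value at least $t+\delta_d$. It follows that $z_{r+D}\ge z_{r+d}\ge t+\delta_d\ge t+\rho^D$. □

**Theorem 7** *For every problem (1) and every $k$, we have $\lim_r z_r=z^*$. If $z^*=+\infty$, then $P^r$ is empty for some $r$. If $z^*$ is finite and every level below it is refuted in at most $D$ steps, where $D\ge2$, then*

$$0\le z^*-z_r\le\Gamma\,r^{-1/(D-1)}\qquad\text{for all }r\ge1. \tag{8}$$

*Here $\log\Gamma$ is bounded by a polynomial, independent of $k$, in the encoding length of (1).*

*Proof* By Lemma 3, a suitable $D$ always exists. If $z^*=+\infty$, then Lemma 6 gives a fixed positive gain every $D$ rounds, until the relaxation is empty.

Otherwise let $\varepsilon_j=z^*-z_{jD}$ and $G=16\Delta^6$. Since $0\le\varepsilon_j\le2\Delta$, we have $\min\{\gamma,\varepsilon_j\}\ge\varepsilon_j/(4\Delta^3)$. Lemma 6 yields $\varepsilon_{j+1}\le\varepsilon_j-(\varepsilon_j/G)^D$. As long as $\varepsilon_{j+1}>0$, convexity gives

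$$\varepsilon_{j+1}^{1-D}-\varepsilon_j^{1-D}\ \ge\ (D-1)\,\varepsilon_j^{-D}(\varepsilon_j-\varepsilon_{j+1})\ \ge\ (D-1)G^{-D}.$$

Thus $\varepsilon_j^{D-1}\le G^D/((D-1)j)$ for $j\ge1$. For $r\ge D$, take $j=\lfloor r/D\rfloor$. Then $(D-1)j\ge r/4$, and (8) holds with $\Gamma=4G^2$. For $1\le r<D$ it holds because $r^{1/(D-1)}\le2$ and $z^*-z_r\le2\Delta$. □

In particular, a finite limit is a rational number of polynomial length, whatever happens to the coefficients of the cuts along the way.

## 4 The strength of the limit

For $k=1$ each cut lives in a plane, spanned by the objective and one variable. Nevertheless, there are objectives for which such cuts solve every 0–1 program in the limit. Complementing variables lets us remove negative costs, and we assume that no cost is zero.

**Theorem 8** *Let all variables be binary, let $0<c_1\le\dots\le c_n$, and let $k=1$. Then $z^*=z_{IP}$ for every rational polytope $P\subseteq[0,1]^n$ if and only if*

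$$c_j\ge c_1+\dots+c_{j-1},\qquad j=2,\dots,n. \tag{9}$$

*Condition (9) is sufficient for every $k$.*

*Proof* Assume (9), and let $k$ be arbitrary. By (6), we may suppose that $z^*$ is finite. Let $Q$ be a stable set at level $z^*$. On $Q$, each variable is either a constant integer or takes both values 0 and 1. If all are constant, then $Q$ is a feasible point of value $z^*$. Otherwise let $x_j$ be the last non-constant variable, and choose $x,y\in Q$ with $x_j=1$ and $y_j=0$. Then

$$0=c^Tx-c^Ty=c_j+\sum_{i<j}c_i(x_i-y_i)\ge c_j-\sum_{i<j}c_i\ge0.$$

Equality forces $x_i=0$ for all $i<j$. Thus $x$ is integer, and again $z_{IP}=z^*$.

Now let $k=1$, and suppose that (9) fails at $j$. For each $h\le j$, the number $\sigma_h=c_1+\dots+c_j-c_h$ exceeds $c_h$. Define two points by

$$x_h=\tfrac12\pm\tfrac12,\qquad x_i=\tfrac12\mp\frac{c_h}{2\sigma_h}\quad(i\le j,\ i\ne h),\qquad x_i=0\quad(i>j).$$

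These $2j$ points lie in the cube, none is integer, and all have value $t=(c_1+\dots+c_j)/2$. Their convex hull is stable. Let $P$ be the convex hull of these points and the all-ones vector $e$. A 0–1 point of $P$ must be a vertex of $P$, so $e$ is the only one. Hence $z^*\le t<c^Te=z_{IP}$. □

**Corollary 9** *Fix $k$. Given a mixed 0–1 problem and a rational number $T$, it is NP-complete to decide whether $z^*\le T$.*

*Proof* A surviving level $t\le T$ in $F$ is a certificate of polynomial length. It is checked by Algorithm 1, which solves at most $M(M+1)$ LP feasibility problems. These have polynomial size when $K(A)$ is written with convex multipliers, since $M=O(q^k)$.

For hardness, take a non-empty $P\subseteq[0,1]^n$, with all variables binary, and put $c_j=2^j$ and $T=c^Te$. By Theorem 8, $z^*\le T$ exactly when $P$ contains a 0–1 point. □

*Epigraph formulations.* A common modeling step replaces (1) by the problem of minimizing a new variable $z$ subject to $c^Tx\le z\le U$, where $U=\max\{c^Tx:x\in P\}$. This changes neither the LP value nor $z_{IP}$, but it can change the limit.

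Level $t\le U$ of the new problem is a copy of $P\cap\{x:c^Tx\le t\}$. By Lemma 2, the new limit $\hat z$ is at most $z^*$, and the surviving levels, if there are any, form the interval $[\hat z,U]$. For mixed 0–1 problems and fixed $k$, bisection with Algorithm 1, followed by continued-fraction rounding [17, Chap. 6], computes $\hat z$ in polynomial time.

The inequality $\hat z\le z^*$ can be strict. Take $k=1$ and $c=(1,2)$, and let $P$ be the convex hull of $(1,1)$ and the midpoints of the four sides of the unit square. Theorem 8 gives $z^*=3$, while the midpoints show that $\hat z\le5/2$.

*Adding a coordinate.* The proof of Theorem 8 also indicates how to remove the loss in the limit. One more row in the mapping is enough, and the row does not depend on the data.

**Corollary 10** *Consider a mixed 0–1 problem with $I=\{1,\dots,q\}$, and put $d^Tx=\sum_{j\le q}2^jx_j$. If $k=1$ and the mappings in (3) are replaced by $x\mapsto(c^Tx,d^Tx,x_j)$, then the bounds converge to $z_{IP}$.*

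*Proof* Let $Q$ be the intersection of the relaxations. It contains all feasible points, so there is nothing to prove if it is empty. By (4), a further round leaves $Q$ unchanged. Let $Q'$ be the face of $Q$ obtained by minimizing first $c^Tx$ and then $d^Tx$.

For each $j\le q$, the image of a point of $Q'$ is a convex combination of images of points of $Q$ with $x_j\in\{0,1\}$. Those with positive weight lie in $Q'$. Thus, on $Q'$, each binary variable is a constant integer or takes both values. Since $d^Tx$ is constant on $Q'$ and $2^j>\sum_{i<j}2^i$, there can be no last non-constant binary variable. All points of $Q'$ are therefore feasible. □

## 5 Slow convergence

### 5.1 Building certificates of slow progress

In this section the problems are mixed 0–1, and the objective is a continuous variable $z$ with bounds $0\le z\le U$, where $U\ge1$. We write points as $(x,z)$. We assume that increasing $z$, up to $U$, never takes a point out of $P$.

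Fix an integer $D\ge2$. We *mark* some patterns, at most one for each $J$, and give each marked pattern an *index* $i(p)\in\{1,\dots,D-1\}$. Unmarked patterns have index $D$. For $0\le t<1$ and $p=(J,w)$, put

$$\mu=\frac{1-t}2,\qquad\delta_i(t)=2\mu^i,\qquad h_p(x)=\max\{0,\,1-\|x_J-w\|_1\}.$$

The function $\|x_J-w\|_1$ is affine on the unit cube, so

$$R(t)=\{(x,z)\in P:\ z\ge t;\ \ z\ge t+\delta_{i(p)}(t)\,h_p(x),\ \forall\text{ marked }p\} \tag{10}$$

is a polytope. We use it as an inner approximation of the current relaxation.

**Lemma 11** *Suppose that, for every $t\in[0,1)$, the set $R(t)$ contains a point with $z=t$ and, for every pattern $p$, a point with pattern $p$ and $z\le t+\delta_{i(p)}(t)$. Then*

$$1-z_r\ge(r+1)^{-1/(D-1)}\qquad\text{for all }r\ge0.$$

*Proof* Let $t'=t+\delta_D(t)$, so that $t<t'<1$. We claim that $R(t')\subseteq L(R(t))$.

The derivative of $t+\delta_i(t)$ is $1-i\mu^{i-1}\ge0$. Each right-hand side in (10) is a convex combination of $t$ and some $t+\delta_i(t)$, with weights independent of $t$. Hence $R(t')\subseteq R(t)$.

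Take $(x,z)\in R(t')$ and a set $J$. Each unmarked pattern occurs in $R(t)$ with every objective value in $[t',U]$. If no pattern on $J$ is marked, this verifies the condition in (3).

Otherwise let $p=(J,w)$ be the marked pattern. It occurs in $R(t)$ with every value in $[t'+\delta_{i(p)}(t'),U]$. The hyperplane through the neighbors of $w$ splits the cube into two polytopes with 0–1 vertices, one of which is the corner simplex at $w$. Consequently, $x_J$ is a convex combination of 0–1 vectors in which $w$ has weight exactly $h_p(x)$. Combining points of $R(t)$ with these patterns and weights, we can obtain any objective value in $[t'+\delta_{i(p)}(t')h_p(x),U]$. This interval contains $z$, and the claim follows.

Set $t_0=0$ and $t_{r+1}=t_r+\delta_D(t_r)$. By induction $R(t_r)\subseteq P^r$, and so $z_r\le t_r$. The numbers $\mu_r=(1-t_r)/2$ satisfy $\mu_0=1/2$ and $\mu_{r+1}=\mu_r(1-\mu_r^s)$, where $s=D-1$. Since $s\mu_r^s\le1/2$, Bernoulli's inequality gives

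$$\mu_{r+1}^{-s}\le\frac{\mu_r^{-s}}{1-s\mu_r^s}=\mu_r^{-s}+\frac{s}{1-s\mu_r^s}\le\mu_r^{-s}+2s\le\mu_r^{-s}+2^s.$$

Thus $\mu_r^{-s}\le2^s(r+1)$, and $1-z_r\ge2\mu_r\ge(r+1)^{-1/s}$. □

In applying the lemma we write $\delta_i$ for $\delta_i(t)$. We will use the identity $\mu\delta_{i-1}=\delta_i$. Note also that, since $\delta_1=1-t$, the inequality in (10) for a pattern of index 1 implies $z\ge h_p(x)$.

### 5.2 One branching variable

For $q\ge2$, consider minimizing $z$ over $x\in\{0,1\}^q$ and $z\in[0,1]$, subject to

$$x_1\le z,\qquad x_j-x_{j-1}\le\frac{1+z}2\quad(j=2,\dots,q),\qquad e^Tx\ge\frac{1-z}2. \tag{11}$$

**Theorem 12** *Let $k=1$ and $q\ge2$. Every mixed 0–1 problem with $q$ binary variables and finite $z^*$ satisfies $z^*-z_r=O(r^{-1/(q-1)})$. Problem (11) has $z^*=z_{IP}=1$ and $1-z_r\ge(r+1)^{-1/(q-1)}$.*

*Proof* The first statement follows from Lemma 3 and Theorem 7.

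In (11), the point $x=0$, $z=1$ is feasible. At a level $t<1$, Algorithm 1 removes the pattern $x_j=1$ by step $j$, unless it has already stopped with a refutation. In step $q$ the variables $x_1,\dots,x_{q-1}$ are fixed at 0, so the last constraint removes $x_q=0$ as well. Thus $z^*=z_{IP}=1$.

Take $D=q$, and mark the pattern $x_j=1$ with index $j$, for $j<q$. Its function $h_p$ is $x_j$. Let $e_j$ be the $j$th unit vector, and put $e_0=0$. Substitution in (10) and (11) shows that the following points lie in $R(t)$.

| Pattern | $x$ | $z$ |
|---|---|---|
| $x_j=1$, for $j\le q$ | $e_j+\mu e_{j-1}$ | $t+\delta_j$ |
| $x_j=0$, for $j<q$ | $\mu e_q$ | $t$ |
| $x_q=0$ | $\mu e_{q-1}$ | $t+\delta_q$ |

Lemma 11 now applies. □

### 5.3 Several branching variables

For larger $k$, we force Algorithm 1 to discard a long list of patterns in sequence. Berkholz [5] constructs long propagations for local consistency in constraint satisfaction. Here the propagation must also resist LP reasoning, each step must lose a factor $\mu$, and the formulation must stay small as $k$ grows.

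Let $m\ge k$ and $N=\binom mk$. List the vectors in $\{0,1\}^m$ with exactly $k$ ones in lexicographic order, as $w^1,\dots,w^N$, and put $w^0=0$. The function that sends $w^i$ to $w^{i-1}$, for $i\ge1$, and all other 0–1 vectors to 0, is computable in polynomial time. It therefore has a circuit of NAND gates whose size is polynomial in $m$.

We use the standard linearization of circuits, going back to Valiant [19]. A gate with inputs $a,b$ and output $o$ is represented by

$$o\ge1-a,\qquad o\ge1-b,\qquad o\le2-a-b,\qquad0\le o\le1.$$

These inequalities have a solution for all $a,b\in[0,1]$, and they force the correct output for binary inputs. Combining the gates gives a linear system $C(y,g)$, with input $y$, output $g$, and auxiliary continuous variables. It is solvable for every $y\in[0,1]^m$, and it forces $g=w^{i-1}$ when $y=w^i$ with $i\ge1$.

Our problem has $q=2m+k$ binary variables, in three blocks $y,y'\in\{0,1\}^m$ and $v\in\{0,1\}^k$. All other variables are continuous and lie in $[0,1]$. We minimize $z$ subject to $C(y,g)$, $C(y',g')$, and

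$$e^Ty\le k,\qquad e^Ty'\le k, \tag{12a}$$
$$(w^1)^Ty\le k-1+z,\qquad(w^1)^Ty'\le k-1+z, \tag{12b}$$
$$\|y'-g\|_1\le\tfrac{1+z}2+2m\,(k-e^Ty), \tag{12c}$$
$$\|y-g'\|_1\le\tfrac{1+z}2+2m\,(k-e^Ty'), \tag{12d}$$
$$\|y-w^N\|_1\le\tfrac{1+z}2+2m\sum_{j=1}^k\min\{v_j,1-v_j\}. \tag{12e}$$

The left-hand sides are convex and the right-hand sides are concave. One continuous variable for each absolute value and each minimum makes the system linear. Its size is polynomial in $m$, and its coefficients, after doubling, are integers of magnitude $O(m)$.

Each of (12c)–(12e) holds automatically when the factor multiplying $2m$ is at least $1/2$. In that case we say that the constraint is *off*.

**Theorem 13** *For all $m\ge k\ge1$, problem (12) has $z_0=0$ and $z^*=z_{IP}=1$. With $N=\binom mk$ and $\Gamma$ as in Theorem 7,*

$$(r+1)^{-1/N}\ \le\ 1-z_r\ \le\ \Gamma\,r^{-1/N}\qquad\text{for all }r\ge1.$$

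*Proof* For $i=1,\dots,N$, mark the pattern that sets $y$ to one on the support of $w^i$, and the corresponding pattern for $y'$. Give both index $i$, and let $D=N+1$.

A feasible point is obtained by taking $z=1$, $v=0$ and $y'=0$, and letting $y$ be $w^N$ with a single one changed to zero. Here (12c) and (12d) are off, and (12e) holds with equality.

Consider a level $t<1$. We show that the marked patterns of index $i$ are absent from $A_i$, if Algorithm 1 reaches step $i$. For $i=1$ this follows from (12b). For $i>1$, a point with the marked pattern of index $i$ in $y$ has $y=w^i$, by (12a). Then (12c) gives $\|y'-w^{i-1}\|_1<1$. By induction, however, all points of $K(A_{i-1})$ satisfy $(w^{i-1})^Ty'\le k-1$, a contradiction. The argument for $y'$ is symmetric.

Once the marked patterns of index $N$ are gone, we have $\|y-w^N\|_1\ge1$, and (12e) excludes every pattern on the block $v$. These implications also show that the algorithm cannot stop with $A_i=A_{i-1}$. Thus $t$ is refuted in at most $N+1$ steps. It follows that $z^*=z_{IP}=1$, and Theorem 7 gives the upper bound.

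For the lower bound we check the hypothesis of Lemma 11. Fix $t\in[0,1)$ and put

$$\bar w^i=\Big(1-\frac{1-\mu}k\Big)w^i,\qquad i=0,\dots,N.$$

Then $\|\bar w^i-w^i\|_1\le1-\mu=(1+t)/2$ and $k-e^T\bar w^i\ge1/2$. If a block equals $\bar w^i$, with $i\ge1$, then $h_p=\mu$ for its marked pattern of index $i$, and $h_p=0$ for its other marked patterns. If it equals $\bar w^0$, then all these functions vanish. Since (12b) follows from the inequalities in (10), we need not check it separately. There are three kinds of patterns.

1. *A marked pattern of index $i$.* If it is in $y$, take $y=w^i$, $y'=\bar w^{i-1}$, $v=e/2$ and $z=t+\delta_i$. Constraint (12c) holds, and (12d) and (12e) are off. The inequalities in (10) require at most $z\ge t+\delta_i$ and, for $i>1$, $z\ge t+\mu\delta_{i-1}$. Both hold. If the pattern is in $y'$, exchange $y$ and $y'$.

2. *A pattern on the block $v$.* Take $y=\bar w^N$, $y'=0$ and $z=t+\delta_{N+1}$. Constraint (12e) holds, and (12c) and (12d) are off. The inequalities in (10) require only $z\ge t+\mu\delta_N$.

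3. *Any other pattern.* It sets fewer than $k$ variables to one in each of $y$ and $y'$, and it leaves a variable of $v$ free. Set the free variables of $y$ and $y'$ to 0, those of $v$ to $1/2$, and $z=t$. Then (12c)–(12e) are off, and $h_p=0$ for every marked $p$.

In each case (12a) holds, and the circuit systems can be solved. Patterns of the third kind exist, so $R(t)$ has a point with $z=t$. In particular $z_0=0$, and Lemma 11 gives the lower bound. □

Let $\beta(q,k)$ be the infimum of the numbers $\beta>0$ such that $z^*-z_r=O(r^{-1/\beta})$ for every mixed 0–1 problem with $q$ binary variables and finite $z^*$. The implied constant may depend on the problem. Theorem 12 says that $\beta(q,1)=q-1$ for $q\ge2$.

**Corollary 14** *For $q\ge3k$,*

$$\binom{\lfloor(q-k)/2\rfloor}{k}\ \le\ \beta(q,k)\ <\ 2^k\binom qk.$$

*In particular, $\beta(q,k)=\Theta(q^k)$ for every fixed $k$.*

*Proof* The upper bound follows from Lemma 3 and Theorem 7. For the lower bound, use Theorem 13 with $m=\lfloor(q-k)/2\rfloor$. If $q-k$ is odd, add an unconstrained binary variable. The patterns involving it are of the third kind, so the proof is unchanged. □

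**Corollary 15** *For every $k$ there is a mixed 0–1 problem with $q=5k$ binary variables, size polynomial in $q$, LP value 0 and optimal value 1, with the following properties.*

1. *Adding all full-support cuts from five successive trees, each with $k$ branching variables, gives the bound 1.*
2. *The bounds given by rounds of mapped cuts converge to 1.*
3. *Every sequence of passes with at most $k$ branching variables per tree needs at least $2^{\binom{2k}k}-1\ge2^{2^{q/5}}-1$ passes to reach the bound $1/2$.*

*Proof* Take (12) with $m=2k$. Partition the binary variables into five sets of size $k$, and use a complete tree on each. The full-support cuts of the tree on $J$ replace the relaxation $Q$ by $\operatorname{conv}Q[J]$. By Balas's sequential convexification theorem [2], performing this operation in turn on sets that cover the binary variables yields the convex hull of the feasible points. This proves statement 1.

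Statements 2 and 3 follow from Theorem 13, because $r$ passes give a bound of at most $z_r$, and $z_r\ge1/2$ requires $r+1\ge2^N$. □

For example, with 25 binary variables, five trees of 32 leaves suffice if their cuts have full support. With the mapping, trees on five variables need at least $2^{252}-1$ passes to close half of the gap.

Doubly exponential growth is the worst possible for rounds on mixed 0–1 problems of polynomial size. Indeed $M\le3^q$, so by Theorem 7 a finite limit is approached to within $\varepsilon\le1$ after $\lceil(\Gamma/\varepsilon)^{3^q}\rceil$ rounds.

*Pruning by objective value.* It is noted in [7] that leaves can also be discarded by comparison with a known solution. This does not remove slow convergence in general. In (12), let $z$ range over $[0,2]$, and add $k+1$ binary variables $s_j$ with the constraint

$$z\ge2-4\sum_j\min\{s_j,1-s_j\}.$$

Now $z_{IP}=2$. Every pattern leaves some $s_j$ free, and we set the free ones to $1/2$. Patterns involving $s$ are of the third kind, so Lemma 11 applies with $U=2$. The levels below 1 are refuted as before. Thus $z^*=1$, and the lower bound of Theorem 13 still holds. Moreover, every pattern occurs in every $P^r$ with value at most 1, so no feasible solution can prune a leaf. In this variant the limit is below the optimal value.

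## 6 Conclusions and further questions

Repeated disjunctive mappings differ from full-support cuts in two ways. They converge to the probing bound $z^*$, which can be smaller than $z_{IP}$ and can depend on how the objective is modeled. Even when $z^*=z_{IP}$, they can turn a constant number of rounds into a doubly exponential number. These are worst-case statements, and they are compatible with the good performance reported in [7].

The implementation in [7] separates only optimal LP solutions, so it may stop below $z^*$. It also benefits from the solver's own cuts and preprocessing, which our model omits. It would be useful to know which rules for selecting one cut at a time still reach $z^*$.

We have not run computational tests, but two are suggested by the results. The first is to apply Algorithm 1 directly to a range of levels when the bound begins to tail off. The second is to add a fixed combination of the integer variables to the mapping, as in Corollary 10, possibly with smaller coefficients.
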